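# Error entropy determines the minimax rate of regression with dependent log-concave errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the minimax rate of nonparametric regression with random design when the error vector $\xi=(\xi_1,\dots,\xi_n)$ has an arbitrary log-concave joint law. No stationarity, mixing, smoothness or finite Fisher information is assumed. Let $D(\rho)$ be the derivative in $\log\rho$ of the Shannon entropy of $\xi+\rho Z$, where $Z$ is standard Gaussian. For an $s$-Hölder function of $d$ variables, estimated up to an additive constant, the minimax error in every $L_q$ with $q<2$ has the order of the solution of $D(\varepsilon)=\varepsilon^{-d/s}$. There is no logarithmic factor, and the constants depend neither on $n$ nor on the error law. A multiscale minimum error entropy estimator attains this rate. When $D$ behaves like a power, a sparse-penalized deep network is optimal up to logarithms over composition classes, and it needs only a list of candidate error laws. Dependence can improve the rate by a power of $n$: first differences of Gaussian innovations give $n^{-s/(s+d)}$, and first differences of uniform innovations give $n^{-3s/(2s+3d)}$.

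## 1 Introduction

The minimum error entropy (MEE) principle fits a regression function by making the entropy of the residuals small [14]. It has recently been combined with deep neural networks (DNN) [16, 23]. Kengne and Wade [16] treat strongly mixing observations whose errors are i.i.d. with a known density. For Gaussian errors they recover the rates of Schmidt-Hieber [21]. They then ask whether entropy-based estimators use dependent data efficiently. Answering this requires knowing the best possible accuracy. When the dependence is in the errors, even its order of magnitude has been known only in special cases.

Consider the model
$$Y_t=h_0(X_t)+\xi_t,\qquad t=1,\dots,n, \tag{1.1}$$
with i.i.d. covariates in $[0,1]^d$ and an independent log-concave error vector $\xi\in\mathbb R^n$. This covers every Gaussian process, and every linear transformation of independent Laplace, logistic, exponential or uniform variables. With $H$ the differential entropy, set
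$$D(\rho)=\rho\,\frac{d}{d\rho}H(\xi+\rho Z),\qquad Z\sim N(0,I_n). \tag{1.2}$$
For Gaussian errors with covariance eigenvalues $\lambda_j$, we have $D(\rho)=\sum_j\rho^2/(\lambda_j+\rho^2)$. Thus $D(\rho)$ counts the directions in which the noise is smaller than $\rho$.

For a class with metric entropy of order $\varepsilon^{-\gamma}$, define
$$\varepsilon_n=\inf\{\rho\in(0,1]:D(\rho)\ge\rho^{-\gamma}\}, \tag{1.3}$$
with $\varepsilon_n=1$ if the set is empty. Our main result is that, with $\gamma=d/s$, **$\varepsilon_n$ is the minimax rate over the Hölder ball for every log-concave error law**.

Equations that balance information against metric entropy go back to Le Cam, Birgé [2] and Yang and Barron [26]; see [27] for non-Gaussian i.i.d. errors. Irregular i.i.d. errors are known to allow faster rates [15]. Recent work on location estimation and linear regression describes such rates through the Hellinger modulus [4, 5] or the smoothed Fisher information [12]. The function $D(\rho)/\rho^2$ is the smoothed Fisher information of the whole error vector.

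Regression with dependent errors is studied in [7, 13, 24, 25]. The closest result is that of Yang [25]. Under conditions on the error covariance, he shows that the random design rate is the slower of the i.i.d. rate and the rate for estimating a constant. Faster rates for antipersistent errors are known under fixed design [9]. The gain from differenced noise is also used in finite-dimensional quantization [11]. To our knowledge, no earlier result gives the rate when the information per observation is unbounded because of dependence, alone or together with irregularity.

Two facts about log-concave vectors drive the proofs.

- The quantity $D$ is monotone in the covariance matrix of the smoothing noise. This gives a lower bound of van Trees type [10] that stays sharp when the Fisher information is infinite.
- Moving a random fraction $p$ of the coordinates by about $\rho$ changes the smoothed log-likelihood by about $pD(\rho)$, whatever the dependence.

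The first extends a computation familiar from stochastic localization [8, 17]. The second uses Maurey's property $(\tau)$ [19] and the Prékopa–Leindler argument of [3, 19]. Checking residuals at all scales is in the spirit of [6], and Section 4 uses the method of Barron and Cover [1].

Section 2 gives the assumptions. Section 3 states the matching bounds, and Section 4 treats deep networks. Section 5 computes the rate in examples, Section 6 lists what remains open, and Section 7 contains the proofs.

## 2 Notations, assumptions and deep neural networks

### 2.1 Notations and assumptions

Throughout, $n\ge3$ and $|\cdot|$ is the Euclidean norm. We write $h(X)=(h(X_1),\dots,h(X_n))$ and $\mathbf 1=(1,\dots,1)$. The letter $Z$ denotes a standard Gaussian vector of the appropriate dimension, independent of everything else. The Fisher information matrix for location is $\mathcal J$.

* **(A0)** The $X_t$ are i.i.d. with law $\mu$ and are independent of $\xi$. The density of $\mu$ on $[0,1]^d$ lies between $1/c_X$ and $c_X$.
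* **(A1)** The law of $\xi$ is log-concave on $\mathbb R^n$. It may be supported on an affine subspace.

Entropy is invariant under shifts, so we use the loss
$$d_q(h,h')=\inf_{c\in\mathbb R}\Big(\int|h-h'-c|^q\,d\mu\Big)^{1/q}.$$
The constant cannot be estimated under (A1) alone, as the case $\xi_1=\dots=\xi_n$ shows.

For a random vector $\zeta$ and a matrix $\Gamma=AA^\top$, set
$$\mathcal D_\zeta(\Gamma)=\mathbb E\,\big|\mathbb E[Z\mid \zeta+AZ]\big|^2 .$$
By rotation invariance this depends only on $\Gamma$. For $\Gamma\succ0$ it equals $\operatorname{tr}[\Gamma\mathcal J(\zeta+AZ)]$. De Bruijn's identity therefore gives $D(\rho)=\mathcal D_\xi(\rho^2I)$.

**Proposition 2.1.** *Let $\zeta$ be log-concave.*

1. *$\mathcal D_\zeta(\Gamma)\le\operatorname{rank}\Gamma$, and $\mathcal D_\zeta(\Gamma_1+\Gamma_2)\le\mathcal D_\zeta(\Gamma_1)+\mathcal D_\zeta(\Gamma_2)$.*
2. *If $\Gamma_1\preceq\Gamma_2$ and $\Gamma_2\succ0$, then $\mathcal D_\zeta(\Gamma_1)\le\mathcal D_\zeta(\Gamma_2)$.*
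3. *$\mathcal D_\zeta(\Gamma)\le\mathcal D_\zeta(\Gamma+\rho^2I)\le\operatorname{tr}[(\Gamma+\rho^2I)\mathcal J(\zeta+\rho Z)]$ for every $\rho>0$.*
4. *If $T$ is linear, then $\mathcal D_{T\zeta}(T\Gamma T^\top)\le\mathcal D_\zeta(\Gamma)$. If $\Gamma\succ0$, the difference is at most $\dim\ker T$.*

Thus $D$ is nondecreasing, $D\le n$ and $D(2\rho)\le4D(\rho)$. It is also continuous, so $D(\varepsilon_n)\le\varepsilon_n^{-\gamma}$, with equality when $\varepsilon_n<1$.

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and let $f_\rho$ be the density of $\Pi(\xi+\rho Z)$ on that subspace. The *entropy loss at scale $\rho$* is
$$V_\rho(u)=-\log f_\rho(\Pi u),\qquad u\in\mathbb R^n. \tag{2.1}$$
It takes the place of the sum $-\sum_t\log f(u_t)$ used in [16].

### 2.2 Function classes and deep neural networks

Let $\mathcal C^s(\mathcal K)$ be the usual Hölder ball of smoothness $s$ and radius $\mathcal K$ on $[0,1]^d$. For this class, $\gamma=d/s$.

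The composition class $\mathcal G$ of [21] consists of the functions $g_\ell\circ\dots\circ g_0$ on $[0,1]^d$. Here $g_i$ maps a bounded cube of $\mathbb R^{d_i}$ into one of $\mathbb R^{d_{i+1}}$, with $d_0=d$ and $d_{\ell+1}=1$. Each component of $g_i$ depends on at most $t_i$ variables and is $\beta_i$-Hölder with radius $\mathcal K$. As in [21, Theorem 3], we assume that $t_i\le\min(d_0,\dots,d_i)$ and that $\mathcal K$ is large enough. For this class,
$$\gamma=\max_i t_i/\beta_i^*,\qquad \beta_i^*=\beta_i\prod_{j>i}(\beta_j\wedge1).$$

Put $m=\lceil\log^2n\rceil$ and fix $F\ge\mathcal K$. Let $\mathcal F_n$ be the finite set of ReLU networks with depth at most $m$, hidden width $n^2$, parameters in $[-1,1]\cap2^{-m^2}\mathbb Z$, and output clipped to $[-F,F]$. We write $\|\theta(h)\|_0$ for the smallest number of nonzero parameters representing $h$.

## 3 Minimax bounds for the multiscale MEE estimator

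In this section the error law is known, as in [16]. The estimator selects a function whose residual entropy cannot be reduced much, at any scale, by a simple correction.

Write $\varepsilon=\varepsilon_n$ and $a_j=2^j\varepsilon$. Let $\mathcal N\subset\mathcal C^s(\mathcal K)$ be an $\varepsilon/2$-net in the supremum norm with $\log|\mathcal N|\le C\varepsilon^{-\gamma}$; such a net exists by [18].

Fix a small constant $c_0=c_0(s,d,\mathcal K)$, chosen in Lemma 7.4. For $i\ge0$, split $[0,1]^d$ into $M_i^d$ equal cubes, where $M_i=\lceil(c_0a_i)^{-1/s}\rceil$. Let $\mathcal W_i$ consist of the functions which, on each cube rescaled to $[0,1]^d$, are polynomials of degree less than $s$ with coefficients in $c_0a_i\mathbb Z$. Such a function $w$ is described by $N_i\asymp M_i^d$ integers. Let $\nu(w)$ be the sum of their absolute values, and set
$$\operatorname{pen}_j(w)=6\log\binom{2N_i+\nu(w)}{\nu(w)}+4j .$$
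With $R_j(h)=V_{a_j}(Y+a_jZ-h(X))$, define
$$\mathcal T(h)=\sup_{j\ge0}\frac{4^j}{(j+1)^2D(a_j)}\ \sup_{i\le j,\ w\in\mathcal W_i}\big\{R_j(h)-R_j(h+w)-\operatorname{pen}_j(w)\big\},$$
$$\widehat h_n\in\operatorname*{argmin}_{h\in\mathcal N}\mathcal T(h). \tag{3.1}$$

**Theorem 3.1.** *Assume (A0) and (A1), and let $0<q<2$. There are $C,c>0$, depending only on $s,d,\mathcal K,c_X,q$, such that for all $A\ge1$,*
$$\sup_{h_0\in\mathcal C^s(\mathcal K)}P\big(d_q(\widehat h_n,h_0)>A\varepsilon_n\big)\le CA^{-c}.$$

**Theorem 3.2.** *Assume (A0) and (A1), and let $q>0$. Let $\mathcal H$ be $\mathcal C^s(\mathcal K)$ or $\mathcal G$, with the corresponding $\gamma$ in (1.3). There is $c>0$, depending only on $\mathcal H,c_X,q$, such that every estimator $\widetilde h$, randomized or not, satisfies*
$$\sup_{h_0\in\mathcal H}P\big(d_q(\widetilde h,h_0)\ge c\,\varepsilon_n\big)\ge1/3200 .$$

Together, the theorems determine the minimax error over Hölder balls, at any sufficiently high fixed confidence level, for all $q<2$. Interpolation with the supremum norm gives $d_2(\widehat h_n,h_0)=O_P(\varepsilon_n^{1-\eta})$ for every $\eta>0$. So the minimax exponent is determined for $q=2$ as well.

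## 4 Risk bounds for the MEE-based sparse-penalized DNN

Now suppose that we only have a list $P_1,P_2,\dots$ of log-concave laws on $\mathbb R^n$, with weights $\pi_i>0$ satisfying $\sum_i\pi_i\le1$. Let $V_{i,\rho}$ be the loss (2.1) for $P_i$. Set $\rho_0=2^{-m}$ and
$$\bar f=\frac1{m+1}\sum_i\sum_{j=0}^m\pi_i\exp(-V_{i,2^{-j}}).$$
Take the penalty $J_n(h)=C_0m^2(1+\|\theta(h)\|_0)$. Counting the positions and values of the nonzero parameters shows that $\sum_{h\in\mathcal F_n}e^{-J_n(h)/2}\le1$ for a suitable $C_0=C_0(d)$. Define
$$\widehat h_{n,SP}\in\operatorname*{argmin}_{h\in\mathcal F_n}\big\{-\log\bar f(Y+\rho_0Z-h(X))+J_n(h)\big\}. \tag{4.1}$$
For a fixed $h$, with $g=h_0-h$, we measure the error by
$$\mathcal E(h)=\sup_{a\ge\rho_0}D(a)\,P\big(a\le|g(X_1)-g(X_2)|\le2a\big).$$

**Theorem 4.1.** *Assume (A0) and (A1). Let $\rho\in\{2^{-j}:0\le j\le m\}$. Suppose that $h^*\in\mathcal F_n$ satisfies $\|h^*-h_0\|_\infty\le\rho/2$, and that $P_i$ is within quadratic Wasserstein distance $\rho/n$ of the law of $\xi$. Then, for a universal constant $C$,*
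$$\mathbb E\,\mathcal E(\widehat h_{n,SP})\le C\big\{m\,(D(\rho)+1)+J_n(h^*)+\log(1/\pi_i)\big\}.$$

**Corollary 4.2.** *Assume (A0) and (A1). Suppose that for some $\kappa\in(0,2]$, uniformly in $n$ and $\rho\in(0,1]$,*
$$1+D(\rho)\asymp1+n\rho^\kappa . \tag{4.2}$$
*Suppose also that some $P_i$ with $\log(1/\pi_i)\le n^{\gamma/(\kappa+\gamma)}$ is within quadratic Wasserstein distance $n^{-1-1/(\kappa+\gamma)}$ of the law of $\xi$. Then*
$$\sup_{h_0\in\mathcal G}\mathbb E\,d_\kappa(\widehat h_{n,SP},h_0)^\kappa\lesssim n^{-\kappa/(\kappa+\gamma)}\log^7n .$$

Under (4.2), $\varepsilon_n\asymp n^{-1/(\kappa+\gamma)}$. Theorem 3.2 therefore shows that this bound is optimal up to the logarithm, even among estimators that know the error law. The estimator (4.1) uses neither $\kappa$ nor the composition structure.

## 5 Examples

**Bounded variances.** The conditional expectation predicts $Z$ at least as well as the best linear predictor does. Hence $D(\rho)\ge\sum_j\rho^2/(\lambda_j+\rho^2)$, where the $\lambda_j$ are the covariance eigenvalues. Equality holds for Gaussian errors, so these have the slowest rate among log-concave errors with a given covariance.

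If $\operatorname{Var}\xi_t\le1$ for all $t$, Jensen's inequality gives $D(\rho)\ge n\rho^2/(1+\rho^2)$. Over Hölder balls, whatever the dependence,
$$n^{-s/d}\le\varepsilon_n\lesssim n^{-s/(2s+d)}.$$

**Differenced Subbotin errors.** Let the $\eta_t$ be i.i.d. with density proportional to $\exp(-|u|^r/r)$, where $1\le r<\infty$. For $r=\infty$, let them be uniform on $[-1,1]$. With $\mathrm L$ the lag operator and $k\ge0$ an integer, put
$$\xi_t=(1-\mathrm L)^k\eta_t .$$
These errors are stationary and $k$-dependent. They arise when measurements contaminated by independent noise are differenced.

**Proposition 5.1.** *Relation (4.2) holds with the following exponents. The last column is the resulting minimax rate over $\mathcal C^s(\mathcal K)$.*

| Errors | $\kappa$ | $\varepsilon_n$ |
|---|---|---|
| $k=0,\ r<\infty$ | $2$ | $n^{-s/(2s+d)}$ |
| $k=0,\ r=\infty$ | $1$ | $n^{-s/(s+d)}$ |
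| $k\ge1,\ r<\infty$ | $1/k$ | $n^{-ks/(s+kd)}$ |
| $k\ge1,\ r=\infty$ | $2/(2k+1)$ | $n^{-(2k+1)s/(2s+(2k+1)d)}$ |

The first two rows are classical. The third includes $1$-dependent Gaussian errors, for which the error is of smaller order than $n^{-1/2}$ as soon as $s>d$. So the marginal density and a bound on the mixing coefficients do not determine the optimal rate. The fourth row shows that dependence and irregularity reinforce each other.

## 6 Discussion

For log-concave errors, the rate depends on the joint law only through the entropy of the smoothed error vector, and an entropy criterion attains it. The results leave several questions open.

- For $q=2$ we obtain the minimax exponent, but not the rate up to a constant.
- Assumption (A1) excludes heavy tails, including Subbotin innovations with $r<1$.
- Assumption (A0) excludes dependent covariates, and in particular autoregression.
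- Adaptation in Section 4 costs the description length of the error law. We do not claim adaptation to all log-concave laws.
- The estimators are global minimizers, and we make no claim about computing them efficiently.

## 7 Proofs of the main results

We use three standard facts.

**(F1)** (Prékopa–Leindler; see [20].) If nonnegative measurable functions satisfy $f_3(\frac{x+x'}2)^2\ge f_1(x)f_2(x')$ for all $x,x'$, then $(\int f_3)^2\ge\int f_1\int f_2$. Marginalization, linear images and convolution preserve log-concavity.

**(F2)** Let $y=\zeta+AZ$ have density $e^{-V}$, with $\zeta$ log-concave and $\Gamma=AA^\top\succ0$. Differentiation under the integral gives
$$\mathbb E[Z\mid y]=A^\top\nabla V(y),\qquad \nabla^2V=\Gamma^{-1}-\Gamma^{-1}\operatorname{Cov}(\zeta\mid y)\Gamma^{-1}.$$
With (F1), this yields $0\preceq\nabla^2V\preceq\Gamma^{-1}$. The derivatives of $V$ grow at most polynomially and $y$ has all moments, which justifies the integrations by parts below.

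**(F3)** (Maurey [19].) Let $U$ have independent coordinates in $[-b,b]$, and let $\phi$ be convex. Put $\phi_*(x)=\inf_{x'}\{\phi(x')+|x-x'|^2/(16b^2)\}$. Then $\mathbb Ee^{\phi_*(U)}\,\mathbb Ee^{-\phi(U)}\le1$.

Call a convex function $\phi$ *$\Lambda$-smooth* if $\Lambda|x|^2/2-\phi$ is also convex. If moreover $\phi\ge0$, evaluating $\phi$ at $x-\nabla\phi(x)/\Lambda$ gives
$$|\nabla\phi|^2\le2\Lambda\phi. \tag{7.1}$$

**Lemma 7.1.** *Let $\phi\ge0$ be convex and $\Lambda$-smooth, and let $U$ be as in (F3). For $0<\lambda\le1/(8\Lambda b^2)$,*
$$\mathbb Ee^{\lambda\phi(U)/2}\ \mathbb Ee^{-\lambda\phi(U)}\le1 .$$
*In particular, $\mathbb Ee^{\lambda\phi(U)/2}\le e^{\lambda\mathbb E\phi(U)}$ and $\mathbb Ee^{-\lambda\phi(U)}\le e^{-\lambda\mathbb E\phi(U)/2}$.*

*Proof.* By (7.1), $\sqrt\phi$ is $\sqrt{\Lambda/2}$-Lipschitz. Hence $\phi(x)\le2\phi(x')+\Lambda|x-x'|^2$, so $(\lambda\phi)_*\ge\lambda\phi/2$. Apply (F3), then Jensen's inequality. ∎

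For the next two lemmas, fix $\rho>0$ and write $V=V_\rho$, $S=\nabla V$ and $y=\xi+\rho Z$. Set $D^\circ(\rho)=\rho^2\mathbb E|S(y)|^2$. By Proposition 2.1(4),
$$D(\rho)-1\le D^\circ(\rho)\le D(\rho).$$
Define
$$B(u)=V(y+u)-V(y)-\langle S(y),u\rangle,\qquad \Delta_\rho(u)=V(y+u)+V(y-u)-2V(y),$$
$$\psi_\rho(u)=-\log\int\sqrt{f_\rho(z)f_\rho(z+\Pi u)}\,dz .$$
These three functions are convex (by (F1) for $\psi_\rho$), nonnegative, zero at the origin, and invariant under adding multiples of $\mathbf 1$. The function $B$ is $\rho^{-2}$-smooth, and $\Delta_\rho(u)=B(u)+B(-u)$.

The function $\psi_\rho$ is even. It is $\frac12\rho^{-2}$-smooth, because $|u|^2/(4\rho^2)-\psi_\rho(u)$ is the logarithm of an integral of log-convex functions of $u$.

Applying (7.1) to $B$ gives
$$\rho^2|S(y+u)-S(y)|^2\le2B(u). \tag{7.2}$$
For smooth $\phi$ invariant under multiples of $\mathbf 1$, with $\phi$ and its gradient of polynomial growth, integration by parts gives
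$$\mathbb E\,\partial_t\phi(y)=\mathbb E[S_t(y)\phi(y)]. \tag{7.3}$$
Finally, $U^{b,p}$ denotes an independent vector with i.i.d. coordinates, each equal to $b$ or $-b$ with probability $p/2$ apiece, and to $0$ otherwise.

**Lemma 7.2.** *Let $b\le\rho$ and $p>0$. Let $\mathcal U$ be a finite set of functions with $\|u\|_\infty\le b/2$ and $\int|u|\,d\mu\le pb/2$. Then*
$$\mathbb E\max_{u\in\mathcal U}\Delta_\rho(u(X))\le56\,(b/\rho)^2\big(pD^\circ(\rho)+\log|\mathcal U|\big).$$

*Proof.* We may assume $p\le1$.

**Step 1: The three-point law.** Let $U=U^{b,p}$, and let $U^{(t)}$ be $U$ with its $t$-th coordinate set to zero. Put
$$\delta_t=S_t(y+U^{(t)}+be_t)-S_t(y+U^{(t)}-be_t)\in[0,2b/\rho^2],$$
$$\Theta=\frac1{2b}\sum_t\mathbb E\delta_t,\qquad J=\mathbb E|S(y)|^2 .$$
By convexity and $\mathbb EU=0$,
$$\mathbb EB(U)\le\mathbb E\langle U,S(y+U)\rangle=pb^2\Theta .$$
The function $S_t$ is nondecreasing in coordinate $t$. So (7.3) gives
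$$\mathbb E\delta_t=\int_{-b}^b\mathbb E\big[S_t(y)S_t(y+U^{(t)}+xe_t)\big]dx\le2b\,\mathbb E\big[|S_t(y)|\,(|S_t(y+U)|+\delta_t)\big].$$
By (7.2), $(\mathbb E|S(y+U)|^2)^{1/2}\le\sqrt J+\sqrt{2\Theta}$. Also $\sum_t\mathbb E\delta_t^2\le4\Theta$. Summing over $t$ and using the Cauchy–Schwarz inequality, we get
$$\Theta\le J+(2+\sqrt2)\sqrt{J\Theta}.$$
Hence $\Theta\le14J$, and $\mathbb E\Delta_\rho(U)\le28\,p\,(b/\rho)^2D^\circ(\rho)$.

**Step 2: The maximum.** For $u\in\mathcal U$, the centered variable $v=u(X_1)-\mathbb Eu(X_1)$ satisfies $|v|\le b$ and $\mathbb E|v|\le pb$. For a convex $\phi$ on $\mathbb R$ with $\phi(0)=0$, the chords on $[-b,0]$ and $[0,b]$ give $\mathbb E\phi(v)\le\frac p2(\phi(b)+\phi(-b))$. Replacing one coordinate at a time, we obtain for every $y$
$$\mathbb E_X\Delta_\rho(u(X))\le\mathbb E_U\Delta_\rho(U).$$
Apply Lemma 7.1 given $y$, with $\lambda=\rho^2/(16b^2)$, and bound the maximum of the exponentials by their sum. This gives
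$$\mathbb E_X\max_u\Delta_\rho(u(X))\le2\,\mathbb E_U\Delta_\rho(U)+(2/\lambda)\log|\mathcal U| .$$
Now integrate over $y$. ∎

**Lemma 7.3.** *There is a universal $c_*>0$ with the following property. If $P(\rho\le|w(X_1)-w(X_2)|\le5\rho)\ge p$, then for every $z\in\mathbb R^n$,*
$$\mathbb E\exp\big(-\psi_\rho(z+w(X))\big)\le\exp\big(-c_*\,pD^\circ(\rho)\big).$$

*Proof.* We drop $\rho$ from $\psi_\rho$, $\Delta_\rho$ and $D^\circ(\rho)$, and take $p$ equal to the stated probability.

**Step 1: The score is spread over many coordinates.** By (7.3),
$$\mathbb ES_t^4=3\,\mathbb E[S_t^2\,\partial_tS_t]\le3\rho^{-2}\,\mathbb ES_t^2. \tag{7.4}$$
Let $Q(y)=\sum_t\min(\rho^2S_t(y)^2,1)$. Since $\min(x,1)\ge x-x^2/4$, we have $\mathbb EQ\ge D^\circ/4$.

The function $\sqrt Q$ is a $1$-Lipschitz function of $\rho S$. Using (7.2) at the midpoint of $x$ and $x'$, we get
$$\tfrac12Q(x)-Q(x')\le\rho^2|S(x)-S(x')|^2\le4\big[V(x)+V(x')-2V\big(\tfrac{x+x'}2\big)\big].$$
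For $0<\lambda\le1/4$, apply (F1) on $\mathbf 1^\perp$ with $f_1=e^{\lambda Q/2-V}$, $f_2=e^{-\lambda Q-V}$ and $f_3=e^{-V}$. With Jensen's inequality, this gives
$$\mathbb Ee^{-\lambda Q(y)}\le e^{-\lambda D^\circ/8}. \tag{7.5}$$

**Step 2: The three-point law.** Let $U=U^{\rho/4,p}$, and set
$$R(y)=\mathbb E_Ue^{V(y)-V(y+U)},\qquad L(y)=\log\mathbb E_Ue^{-\langle S(y),U\rangle/2}.$$
Then $\mathbb ER(y)=1$, and
$$L(y)=\sum_t\log\big(1+p(\cosh(\rho S_t/8)-1)\big)\ge pQ(y)/256 .$$
The Cauchy–Schwarz inequality gives $e^{2L}\le R\ \mathbb E_Ue^{B(U)}$. Lemma 7.1 with $\lambda=2$ then gives $\mathbb E_Ue^{-2B(U)}\le Re^{-2L}$.

By a change of variable,
$$e^{-\psi(2u)}=\mathbb E_ye^{-\Delta(u)/2}\le\mathbb E_ye^{-B(u)/2}.$$
Jensen's inequality, Hölder's inequality and (7.5) now yield
$$\mathbb Ee^{-\psi(2U)}\le\mathbb E\big[R^{1/4}e^{-L/2}\big]\le\big(\mathbb Ee^{-2L/3}\big)^{3/4}\le e^{-pD^\circ/4096}. \tag{7.6}$$

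**Step 3: General $w$.** Let $X'$ be an independent copy of $X$, and let the $\sigma_t$ be independent symmetric signs. Put $v_t=(w(X_t)-w(X_t'))/2$. The vector with coordinates $(w(X_t)+w(X_t'))/2+\sigma_tv_t$ has the law of $w(X)$.

The set $T=\{t:\rho/2\le|v_t|\le5\rho/2\}$ contains each index independently with probability $p$. Condition on everything except the signs indexed by $T$. We must then bound $\mathbb E_\sigma e^{-\psi(z'+W)}$, where $z'$ is fixed and $W=\sum_{t\in T}\sigma_tv_te_t$.

Since $\psi$ is even and convex, $2\psi(W)\le\psi(z'+W)+\psi(z'-W)$. Moreover, $\mathbb E_\sigma\psi(W)$ is even and convex in each $v_t$. Therefore
$$\mathbb E_\sigma\psi(z'+W)\ge\mathbb E_\sigma\psi(W)\ge\chi(T):=\mathbb E_\sigma\psi\Big(\frac\rho2\sum_{t\in T}\sigma_te_t\Big).$$
Lemma 7.1 with $\lambda=1/25$ gives $\mathbb E_\sigma e^{-\psi(z'+W)}\le e^{-\chi(T)/50}$. By Jensen's inequality,
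$$\mathbb Ee^{-\chi(T)/50}\le\big(\mathbb Ee^{-\psi(2U)}\big)^{1/50},$$
and (7.6) concludes the proof. ∎

**Lemma 7.4.** *Let $1<\bar q<2$, and let $g$ be the difference of two elements of $\mathcal C^s(\mathcal K)$, plus a constant. Suppose that $\mu(|g|>x)\le C(r/x)^{\bar q}$ for all $x>0$. If $c_0$ is small enough, then for each $b=a_i\le C$ with $i\ge0$ there is $w_b\in\mathcal W_i$ such that*
$$\|g-w_b\|_\infty\le b,\qquad \int|w_b|\,d\mu\le C'b\,(r/b)^{\bar q},\qquad \nu(w_b)\le C'b^{-\gamma}(r/b)^{\bar q}.$$
*Both $\operatorname{pen}_0(w_b)$ and the logarithm of the number of possible functions $w_b$ are at most*
$$E(b)=C'b^{-\gamma}(r/b)^{\bar q}\log(e+b/r).$$

*Proof.* For a polynomial $P$ of degree less than $s$ on $[0,1]^d$, let $|P|_1$ be the sum of the absolute values of its coefficients. By compactness, there is $c_1\in(0,1]$ such that $|P|\ge c_1|P|_1$ on at least half of the cube.

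By Taylor's formula and rounding, on each cube of the partition $g$ is within $C(s,d,\mathcal K)c_0b$ of an admissible polynomial $P$. Choose $c_0$ so that this is at most $c_1b/4$. Set $w_b=P$ on the cubes where $|P|_1>b/2$, and $w_b=0$ on the others. Then $\|g-w_b\|_\infty\le b$.

On half of each retained cube, $|g|\ge c_1|P|_1/2\ge c_1b/4$. Therefore
$$M_i^{-d}\sum_{\text{retained}}|P|_1\le C\int_{\{|g|\ge c_1b/4\}}|g|\,d\mu\le C'b\,(r/b)^{\bar q}.$$
Since $M_i^d\le Cb^{-\gamma}$, this proves the bounds on $\int|w_b|\,d\mu$ and $\nu(w_b)$.

Finally, the number of points of $\mathbb Z^N$ with $\ell_1$ norm at most $\nu$ is at most $\binom{2N+\nu}{\nu}\le(e+2eN/\nu)^\nu$. ∎

### 7.1 Proof of Proposition 2.1

**1.** The rank bound follows by choosing $A$ with $\operatorname{rank}\Gamma$ columns. For subadditivity, write the observation as $\zeta+A_1Z_1+A_2Z_2$. Also revealing $Z_2$ can only increase the second moment of the conditional expectation of $Z_1$, and conversely.

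**2.** Put $K=\Gamma_2-\Gamma_1$ and $\Gamma(u)=\Gamma_1+uK$. This matrix is positive definite for $0<u\le1$. Let $e^{-V}$ be the density of $\zeta+\Gamma(u)^{1/2}Z$, and let $\mathcal J_u=\mathbb E\nabla^2V$ be its Fisher matrix.

The density solves the heat equation with generator $\mathcal L/2$, where $\mathcal L=\operatorname{tr}(K\nabla^2)$. A directional derivative $\phi=\langle v,\nabla V\rangle$ therefore satisfies $\partial_u\phi=\frac12\mathcal L\phi-\langle\nabla V,K\nabla\phi\rangle$. Integration by parts gives
$$\frac d{du}\mathbb E\phi^2=\mathbb E\big[\phi\mathcal L\phi-\tfrac12\mathcal L(\phi^2)\big]=-\mathbb E\langle\nabla\phi,K\nabla\phi\rangle .$$
That is, $\frac d{du}\mathcal J_u=-\mathbb E[\nabla^2V\,K\,\nabla^2V]$, the matrix form of the usual dissipation identity [22]. Hence
$$\frac d{du}\operatorname{tr}[\Gamma(u)\mathcal J_u]=\mathbb E\operatorname{tr}\big[K\big(\nabla^2V-\nabla^2V\,\Gamma(u)\,\nabla^2V\big)\big]\ge0,$$
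because $0\preceq\nabla^2V\preceq\Gamma(u)^{-1}$.

It remains to let $u\downarrow0$. For any observation $O$, the quantity $\mathbb E|\mathbb E[Z\mid O]|^2$ is the supremum of $\mathbb E[2\langle Z,\phi(O)\rangle-|\phi(O)|^2]$ over bounded continuous vector fields $\phi$. Take $O=\zeta+A_1Z+\sqrt u\,K^{1/2}Z'$, where $A_1A_1^\top=\Gamma_1$ and $Z'$ is another independent standard Gaussian vector. This shows that $\mathcal D_\zeta(\Gamma_1)\le\liminf_{u\downarrow0}\mathcal D_\zeta(\Gamma(u))$.

**3.** Use part 2, and the fact that adding independent noise decreases the Fisher matrix.

**4.** The first claim is Jensen's inequality. For the second, let $P$ be the orthogonal projection onto $\ker T$, and put $y=\zeta+AZ$. By part 2,
$$\mathcal D_\zeta(\Gamma)\le\mathcal D_\zeta(\Gamma+\tau^2P)\le\dim\ker T+\mathbb E\big|\mathbb E[Z\mid Ty,\ PZ'+Py/\tau]\big|^2 .$$
As $\tau\to\infty$, the law of $(Z,Ty,PZ'+Py/\tau)$ converges in total variation to that of $(Z,Ty,PZ')$. Truncating $Z$ then shows that the last term tends to $\mathbb E|\mathbb E[Z\mid Ty]|^2$. ∎

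### 7.2 Proof of Theorem 3.1

The loss is bounded, so we may assume $\varepsilon^{-\gamma}\ge2$. Then $D^\circ(a_j)\ge D(a_j)/2\ge\varepsilon^{-\gamma}/2$ for $j\ge0$. Fix $h_0$, and fix $\bar q$ with $\max(1,q)<\bar q<2$.

The point $y+W/2$ is the midpoint of $y+u+W$ and $y-u$. So, at every scale and for all vectors $u$ and $W$,
$$V_\rho(y+u+W)-V_\rho(y+u)\ge2\big[V_\rho(y+W/2)-V_\rho(y)\big]-\Delta_\rho(u). \tag{7.7}$$

**Step 1: The criterion is small near $h_0$.** Take $h^*\in\mathcal N$ with $\|h_0-h^*\|_\infty\le\varepsilon/2$, and put $G^*=(h_0-h^*)(X)$. Apply (7.7) at scale $a_j$, with $u=G^*$ and $W=-w(X)$:
$$R_j(h^*)-R_j(h^*+w)\le\Delta_{a_j}(G^*)+2\big[V_{a_j}(y)-V_{a_j}(y-w(X)/2)\big].$$
The exponential of the last bracket has mean one. By the counting bound in the proof of Lemma 7.4,
$$\sum_{i\le j}\sum_{w\in\mathcal W_i}e^{-\operatorname{pen}_j(w)/2}\le(j+1)e^{-2j}\sum_{\nu\ge0}(\nu+1)^{-2}\le2(j+1)e^{-2j}.$$
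Lemma 7.2 gives $\mathbb E\Delta_{a_j}(G^*)\le56\cdot4^{-j}D(a_j)$. Using $x_+\le e^x$ and bounding suprema by sums, we obtain
$$\mathbb E\,\mathcal T(h^*)\le\sum_{j\ge0}\frac{56+4(j+1)\,4^je^{-2j}}{(j+1)^2}\le C. \tag{7.8}$$
Note that $\mathcal T\ge0$, as the term $j=0$, $w=0$ shows.

**Step 2: Classifying the errors.** For $h\in\mathcal N$, let $g$ be $h_0-h$ minus a $\mu$-median. We may ignore the case $g=0$. For $j\in\mathbb Z$, put
$$p_j=P\big(4a_j<|g(X_1)-g(X_2)|\le8a_j\big).$$
Let $j$ maximize $a_j^{\bar q}p_j$, and define $l\le j$ by $a_l^{\bar q}\le a_j^{\bar q}p_j<a_{l+1}^{\bar q}$. Call $(l,j)$ the *type* of $h$, and write $r=a_l$ and $a=a_j$. Since $g$ is bounded, $a\le C$. We have $p_j\ge(r/a)^{\bar q}$, and
$$\mu(|g|>x)\le2P\big(|g(X_1)-g(X_2)|>x\big)\le C(r/x)^{\bar q}.$$
In particular, $d_q(h,h_0)\le Cr$.

Fix a type that occurs and has $l\ge l_0$, where $l_0$ exceeds a sufficiently large constant. Set
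$$\mathcal I=(r/a)^{\bar q}D(a),\qquad \vartheta=\frac{\gamma}{2\gamma+4},\qquad b=2^{-\lfloor\vartheta j\rfloor}a .$$
For each $h$ of this type, we use the correction $w_b$ of Lemma 7.4. Since $D(a)\ge2^{\gamma j}a^{-\gamma}$,
$$b^{-\gamma}(r/b)^{\bar q}\le2^{-\gamma j/2}\,\mathcal I,\qquad E(b)\le C(j+1)2^{-\gamma j/2}\,\mathcal I. \tag{7.9}$$
Since $\|g-w_b\|_\infty\le a$,
$$P\big(a\le|w_b(X_1)-w_b(X_2)|/2\le5a\big)\ge(r/a)^{\bar q}. \tag{7.10}$$
Thus $w_b\ne0$ and $\nu(w_b)\ge1$. Lemma 7.4 and (7.9) then give
$$\mathcal I\ge c\,2^{\gamma j/2}. \tag{7.11}$$

**Step 3: The correction is detected.** Put $c_2=c_*/2$. For fixed $W$, we have $\mathbb E_y\exp(-[V_a(y+W)-V_a(y)]/2)=e^{-\psi_a(W)}$. Markov's inequality, (7.10) and Lemma 7.3 therefore give
$$P\big(V_a(y+w_b(X)/2)-V_a(y)\le c_2\mathcal I\big)\le e^{-c_2\mathcal I/2}.$$
There are at most $e^{E(b)}$ corrections. By (7.9), outside an event of probability $e^{-c_2\mathcal I/4}$, all of them satisfy
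$$V_a(y+w_b(X)/2)-V_a(y)>c_2\mathcal I. \tag{7.12}$$
Also, (7.9) and (7.11) give $\operatorname{pen}_j(w_b)\le c_2\mathcal I/2$.

**Step 4: The remainder does not mask it.** Let $b_0=\min(b,r)$. With $b'$ running over the grid $(a_i)$, write
$$g-w_b=(g-w_{b_0})+\sum_{b_0\le b'<b}(w_{b'}-w_{2b'}).$$
Assign the level $b'=b_0$ to the first term. Each term $u$ of level $b'$ satisfies
$$\|u\|_\infty\le3b',\qquad \int|u|\,d\mu\le Cb'(r/b')^{\bar q}.$$

As $h$ varies within the type, this term ranges over a set of log-cardinality at most $C(r/b')^{\bar q}D(a)$. For the first term, this follows from $\log|\mathcal N|\le C\varepsilon^{-\gamma}$ and $b_0\le r$. For the others $b'\ge r$, so $E(b')+E(2b')\le Cr^{-\gamma}(r/b')^{\bar q}$, and $r^{-\gamma}\le D(a)$.

Give a term of level $b'$ the weight $\lambda=c(b'/b)^{1-\bar q/2}$, with $c$ so small that the weights sum to at most one. By convexity,
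$$\Delta_a\big((g-w_b)(X)\big)\le\sum\lambda\,\Delta_a\big(u(X)/\lambda\big).$$
For large $l_0$ we have $6b'/\lambda\le Cb\le a$, so Lemma 7.2 applies to each term. Hence
$$\mathbb E\max_{h\text{ of type }(l,j)}\Delta_a\big((g-w_b)(X)\big)\le C\,\mathcal I\sum\lambda^{-1}(b'/a)^{2-\bar q}\le C(b/a)^{2-\bar q}\,\mathcal I .$$
So this maximum is at most $c_2\mathcal I/2$, except with probability $C2^{-\vartheta(2-\bar q)j}$.

**Step 5: Conclusion.** Sum the exceptional probabilities of Steps 3 and 4 over $l_0\le l\le j$. By (7.11), the total is at most $C2^{-cl_0}$.

Outside this event, take any $h$ with $l\ge l_0$. Apply (7.7) with $u=(g-w_b)(X)$ and $W=w_b(X)$, together with (7.12):
$$R_j(h)-R_j(h+w_b)-\operatorname{pen}_j(w_b)\ge c_2\mathcal I .$$
Therefore
$$\mathcal T(h)\ge c_2\,2^{\bar ql}\,\frac{2^{(2-\bar q)j}}{(j+1)^2}\ge c\,2^{\bar ql_0}.$$
On the other hand, $\mathcal T(\widehat h_n)\le\mathcal T(h^*)$. By (7.8) and Markov's inequality, the type of $\widehat h_n$ has $l\ge l_0$ with probability at most $C2^{-cl_0}$. Otherwise $d_q(\widehat h_n,h_0)\le C2^{l_0}\varepsilon$. Choosing $2^{l_0}$ of order $A$ proves the theorem. ∎

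### 7.3 Proof of Theorem 3.2

**Step 1: A cube inside the class.** Put $t=d$ for the Hölder ball. For $\mathcal G$, put $t=t_i$, where $i$ maximizes $t_i/\beta_i^*$. Let $K=\lceil(8\varepsilon_n^{-\gamma})^{1/t}\rceil^t$, and split the first $t$ coordinates to obtain $K$ equal cells $Q_j$.

The class contains the functions
$$h_\theta=\delta\sum_{j\le K}\theta_j\varphi_j,\qquad\theta\in[0,1]^K,\qquad\delta=cK^{-1/\gamma},$$
where $c\le1$ is a constant and $\varphi_j$ is a fixed bump with values in $[0,1]$, rescaled to $Q_j$. This is standard for the Hölder ball.

For $\mathcal G$, use the construction in the proof of [21, Theorem 3]. The layers before $i$ pass on the first $t$ coordinates, and each later layer $i'$ is $x\mapsto x^{\beta_{i'}\wedge1}$. Layer $i$ is a sum of disjoint bumps with heights proportional to $\theta_j^{\beta_i/\beta_i^*}$.

We have $\delta\asymp\varepsilon_n$ and $\delta\le\varepsilon_n$. Hence $K\ge4(D(\delta)+1)$.

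**Step 2: The Bayes risk.** Let the $\theta_j$ be i.i.d. with density $2\sin^2(\pi x)$ on $[0,1]$. This density is log-concave and has Fisher information $4\pi^2$. Condition on $X$, and write $Y=\delta\Phi\theta+\xi$, where $\Phi_{uj}=\varphi_j(X_u)$.

Reveal also $\theta+\sigma Z$, with $\sigma=1/20$. The observations are then equivalent to
$$(\theta,\xi)+\sigma(Z,-\delta\Phi Z).$$
Let $\Gamma$ be the covariance of the second summand. The Bayes risk for $\theta$ under squared loss is exactly $\sigma^2(K-\mathcal D_{(\theta,\xi)}(\Gamma))$.

Write $\Phi=\Phi^\circ+\mathbb E\Phi$, where $\mathbb E\Phi$ has rank one. Then
$$\Gamma\preceq\operatorname{diag}(2\sigma^2I,\ \Gamma_1+\Gamma_2),\qquad\Gamma_1=\delta^2(I+4\sigma^2\Phi^\circ\Phi^{\circ\top}),\qquad\operatorname{rank}\Gamma_2\le1 .$$
Since $\theta$ and $\xi$ are independent, Proposition 2.1 gives
$$\mathcal D_{(\theta,\xi)}(\Gamma)\le\mathcal D_\theta(2\sigma^2I)+\mathcal D_\xi(\Gamma_1)+1\le8\pi^2\sigma^2K+\operatorname{tr}[\Gamma_1\mathcal J(\xi+\delta Z)]+1 .$$
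The rows of $\Phi^\circ$ are independent and centered, so $\mathbb E\Phi^\circ\Phi^{\circ\top}\preceq I$. Averaged over $X$, the right side is at most $K/5+1.01D(\delta)+1\le K/2$. Thus every estimator satisfies
$$\mathbb E|\widetilde\theta-\theta|^2\ge K/800 .$$

For $\widetilde\theta\in[0,1]^K$, let $N$ be the number of $j$ with $|\widetilde\theta_j-\theta_j|>1/40$. Then $\mathbb EN\ge K/1600$. Since $N\le K$, it follows that $P(N\ge K/3200)\ge1/3200$.

**Step 3: From coefficients to functions.** Let $\omega_j(g)$ be the Lebesgue average of $|g(x)-g(x')|^q$ over $Q_j\times Q_j$. Given $\widetilde h$, let $\widetilde\theta_j$ minimize $\omega_j(\widetilde h-\delta x\varphi_j)$ over $x\in[0,1]$. The quasi-triangle inequality gives
$$\delta^q|\widetilde\theta_j-\theta_j|^q\le C\omega_j(\widetilde h-h_\theta).$$
By (A0), $K^{-1}\sum_j\omega_j(\widetilde h-h_\theta)\le Cd_q(\widetilde h,h_\theta)^q$. Hence $d_q(\widetilde h,h_\theta)^q\ge c\,\delta^qN/K$, and Step 2 concludes the proof. ∎

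### 7.4 Proof of Theorem 4.1

Put $y=\xi+\rho_0Z$, $G_h=(h_0-h)(X)$ and $\Lambda_h=(\bar f(y+G_h)/f_{\rho_0}(\Pi y))^{1/2}$.

**Step 1: Reduction to the cost at $h^*$.** Let $G_h'$ be an independent copy of $G_h$. The function $\bar f$ has integral at most one on $\mathbf 1^\perp$. By the Cauchy–Schwarz inequality,
$$\mathbb E\Lambda_h=\int\sqrt{\bar f(z)}\ \mathbb E\sqrt{f_{\rho_0}(z-\Pi G_h)}\,dz\le\big(\mathbb Ee^{-\psi_{\rho_0}(G_h-G_h')}\big)^{1/2}.$$
Adding noise increases the Hellinger affinity, so $\psi_{\rho_0}\ge\psi_a$ for $a\ge\rho_0$. Lemma 7.3, applied given $G'_h$, yields $\mathbb E\Lambda_h\le\exp(-c_*(\mathcal E(h)-1)/2)$. Therefore
$$\mathbb E\sum_h\Lambda_h\exp\big(c_*(\mathcal E(h)-1)/2-J_n(h)/2\big)\le1 .$$
Keep only the term $h=\widehat h_{n,SP}$. Jensen's inequality and (4.1) give
$$c_*\,\mathbb E[\mathcal E(\widehat h_{n,SP})-1]\le J_n(h^*)+\log\frac{m+1}{\pi_i}+\mathbb EV_{i,\rho}(y+G_{h^*})-\mathsf H(\rho_0), \tag{7.13}$$
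where $\mathsf H(u)$ is the entropy of $\Pi(\xi+uZ)$.

**Step 2: Bounding the cost.** Couple $\xi$ with $\xi'\sim P_i$, independently of $(X,Z)$, so that $\mathbb E|\xi-\xi'|^2\le\rho^2/n^2$. Define $\mathsf H_i$ and $D_i^\circ$ from $\xi'$.

At scale $u$, each loss is $u^{-2}$-smooth, and its gradient has $L_2$ norm at most $\sqrt n/u$ under its own law. Entropy is at most cross-entropy, so $|\mathsf H(u)-\mathsf H_i(u)|\le1$ for $u\ge\rho$. De Bruijn's identity and monotonicity then give
$$D_i^\circ(\rho)\log2\le\mathsf H_i(2\rho)-\mathsf H_i(\rho)\le4D(\rho)\log2+2 .$$
Using in turn Jensen's inequality, smoothness and Lemma 7.2, we get
$$\begin{aligned}\mathbb EV_{i,\rho}(y+G_{h^*})&\le\mathbb EV_{i,\rho}(\xi+\rho Z+G_{h^*})\\&\le\mathbb EV_{i,\rho}(\xi'+\rho Z+G_{h^*})+2\\&\le\mathsf H_i(\rho)+56D_i^\circ(\rho)+2 .\end{aligned}$$
Finally,
$$\mathsf H(\rho)-\mathsf H(\rho_0)=\int_{\rho_0}^\rho D^\circ(u)\,\frac{du}u\le mD(\rho).$$
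Substituting these bounds in (7.13) proves the theorem. ∎

### 7.5 Proof of Corollary 4.2

Split the range of $|g(X_1)-g(X_2)|$ into $O(m)$ dyadic intervals between $\rho_0$ and $4F$. By (4.2), for large $n$,
$$d_\kappa(h,h_0)^\kappa\le\mathbb E|g(X_1)-g(X_2)|^\kappa\lesssim m\,(1+\mathcal E(h))/n .$$

Let $N=\lceil n^{\gamma/(\kappa+\gamma)}\rceil$. We use [21, Theorem 5, Lemma 3 and the proof of Theorem 1]: every $h_0\in\mathcal G$ is within $O(N^{-1/\gamma})$, in supremum norm, of a ReLU network with depth $O(\log n)$, width $O(N)$ and $O(N\log n)$ nonzero parameters in $[-1,1]$.

Rounding these parameters to $2^{-m^2}\mathbb Z$ changes the output by at most $2^{-m^2}e^{O(\log^2n)}$. So Theorem 4.1 applies with $\rho\asymp n^{-1/(\kappa+\gamma)}$ and $J_n(h^*)\lesssim m^2N\log n$. Since $D(\rho)\lesssim N$, the risk is $O(m^3N\log n/n)$, as claimed. ∎

### 7.6 Proof of Proposition 5.1

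Put $\kappa_0=2$ if $r<\infty$, and $\kappa_0=1$ if $r=\infty$. Let $\mathsf j(\tau)$ be the Fisher information of $\eta_1+\tau Z_1$, and let $S$ be its score. Then
$$\mathsf j(\tau)\le C\tau^{\kappa_0-2}. \tag{7.14}$$
For $r<\infty$, this holds because $\eta_1$ has finite Fisher information. For $r=\infty$, unimodality gives $\mathbb E|S|\le1$. Hölder's inequality $(\mathbb ES^2)^3\le(\mathbb E|S|)^2\,\mathbb ES^4$ and the scalar form of (7.4) then give $\mathsf j(\tau)\le\sqrt3/\tau$.

**The case $k=0$.** Here $D(\rho)=n\rho^2\mathsf j(\rho)$, so only a lower bound on $\mathsf j$ is needed. For $r<\infty$, the Cramér–Rao inequality gives $\mathsf j(\rho)\ge c$. For $r=\infty$, we have $\rho S\ge1$ on the event $\{\eta_1+\rho Z_1>1+\rho\}$. This event has probability at least $c\rho$.

Now let $k\ge1$, so that $1/\kappa=1/\kappa_0+k-1/2$. Write $\xi=A\eta$, where $A$ is $n\times(n+k)$ of rank $n$. Let $A^+$ be its pseudoinverse. Put
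$$L=\rho^{-\kappa},\qquad \tau=\rho L^{k-1/2}=L^{-1/\kappa_0}.$$

**Upper bound.** By Proposition 2.1(4), $D(\rho)\le\mathcal D_\eta(\Gamma)$ with $\Gamma=\rho^2A^+A^{+\top}$. The matrix $AA^\top$ is a principal submatrix of a circulant with eigenvalues $(2\sin(\pi l/(n+k)))^{2k}$. By interlacing, its $j$-th smallest eigenvalue is at least $c(j/n)^{2k}$ for $j\ge2$.

Remove the $N=\lceil n/L\rceil+1$ largest eigenvalues of $\Gamma$. The remaining trace is at most $C\rho^2n^{2k}N^{1-2k}\le Cn\tau^2$. Parts 1 and 3 of Proposition 2.1, together with (7.14), give
$$D(\rho)\le N+Cn\tau^2\mathsf j(\tau)\lesssim1+n/L .$$

**Lower bound.** Let $L'=\lceil RL\rceil$ for a large constant $R$. Take a smooth function $\varphi$ supported in $[1/8,7/8]$ and equal to one on $[1/4,3/4]$. Let $W$ be the matrix with columns
$$v_i(t)=\tau'\varphi(t/L'-i),\qquad\tau'=c\rho L'^{\,k-1/2},\qquad0\le i<\lfloor n/L'\rfloor .$$
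The vectors $Av_i$ have disjoint supports. Their norms are at most $\rho/2$ if $c=c(k,\varphi)$ is small enough. With $P$ the orthogonal projection onto $\ker A$, set
$$\Gamma'=WW^\top+A^+(\rho^2I-AWW^\top A^\top)A^{+\top}+P .$$
This matrix is positive definite, dominates $WW^\top$, and satisfies $A\Gamma'A^\top=\rho^2I$. Proposition 2.1 gives
$$D(\rho)\ge\mathcal D_\eta(\Gamma')-k\ge\mathcal D_\eta(WW^\top)-k .$$

In $\eta+WZ$, each $Z_i$ appears in at least $L'/3$ coordinates of the form $\eta_t+\tau'Z_i$. Use their mean if $r<\infty$, and their midrange if $r=\infty$. This estimates $Z_i$ with mean squared error at most
$$C\,L'^{-2/\kappa_0}/\tau'^2\le C'R^{-2/\kappa}\le1/2 .$$
Hence $D(\rho)\ge\frac12\lfloor n/L'\rfloor-k$. Together with $D\ge0$, this gives $1+D(\rho)\gtrsim1+n\rho^\kappa$. ∎
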